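# WORST-CASE EFFICIENCY LOSS OF THE SAMPLE-SPLITTING ESTIMATOR OF A GAUSSIAN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

The covariance estimator NERCOME of Lam (2016) takes its eigenvectors from $n-k$ observations and its eigenvalues from the other $k$, and averages over $M$ splits. Its efficiency loss against an ideal estimator is known to vanish for suitable $k$. We determine how fast this can happen for Gaussian data of dimension $p$, with $p/n\to c\in(0,1)$, under expected Frobenius loss. We construct well-conditioned covariance matrices on which the efficiency loss is at least $n^{-6/7-o(1)}$ for every non-random choice of $k$ and $M$, while that of nonlinear shrinkage is at most $n^{-1+o(1)}$. The exponent $6/7$ is sharp. Over all covariance matrices with eigenvalues in $[1,b]$, where $b\ge40$ is fixed, the largest excess risk per coordinate is
$$M^{-1}(1/k+k/n)+k^{-3/2}+(k/n)^2,$$
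up to a factor $n^{o(1)}$. The best worst-case tuning therefore holds out about $n^{4/7}$ observations and needs about $n^{3/7}$ splits. The same rates hold for the inverse Stein's loss when $k\ge\log n$.

*Key words and phrases.* Covariance matrix, data splitting, efficiency loss, level repulsion, lower bound, nonlinear shrinkage.

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, the eigenvalues of a sample covariance matrix are badly distorted. A common remedy is to keep the sample eigenvectors and replace the eigenvalues. The ideal replacements are the true variances along the sample eigenvectors. Ledoit and Péché (2011) found their limits, and Ledoit and Wolf (2012) turned these limits into the nonlinear shrinkage estimator.

Sample splitting estimates the same variances without a limiting formula. Building on Abadir, Distaso and Žikeš (2014), Lam (2016) introduced NERCOME, which computes eigenvectors from one part of the data and the variances along them from the other. Theorems 5 and 6 of that paper show that no efficiency is lost asymptotically, for one split and for an average of finitely many. They give no rate. A hold-out size of order $n^{1/2}$ is suggested there, and simulations show a clear gain from averaging.

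Later quantitative work mostly concerns a single split. Lamrani, Bongiorno and Potters (2025) computed its Gaussian risk and found that the order $n^{1/2}$ is best for an inverse Wishart population. Lamrani, Collins and Bouchaud (2025) extended the calculation to rotationally invariant noise. For averaged estimators, Bartz (2016) showed numerically that leave-one-out cross-validation performs poorly, and traced this to nearly equal sample eigenvalues. For nonlinear shrinkage, Lin and Pan (2024) obtained errors of order $n^{-1/2+o(1)}$ per bulk eigenvalue, under regularity conditions that exclude spikes. This leaves open whether enough averaging makes sample splitting as accurate as nonlinear shrinkage.

Our first result is an example in which it does not. The data are Gaussian with $p/n\to c\in(0,1)$ and satisfy the assumptions of Lam (2016). The covariance matrix has about $n^{5/7}$ equally spaced spikes of bounded size. For every non-random split location and number of splits, the efficiency loss is at least $n^{-6/7-o(1)}$. That of nonlinear shrinkage is at most $n^{-1+o(1)}$.

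Our second result shows that no Gaussian example with spectrum in a fixed interval $[1,b]$ is worse. For $b\ge40$ we find the maximal excess risk, up to a factor $n^{o(1)}$, for every split location and number of splits. No regularity of the spectrum is assumed. In particular, a hold-out size of order $n^{1/2}$ cannot guarantee a rate better than $n^{-3/4}$, however many splits are used.

Section 2 sets out the framework. The example is in Section 3, and the worst-case rate and its consequences are in Section 4. Section 5 concludes. The longer proofs are in the supplementary material that follows it.

## 2. The framework and the estimators compared

We make two assumptions throughout.

**(G1)** The columns $\mathbf y_1,\dots,\mathbf y_n$ of $Y$ are independent $N_p(0,\Sigma)$ vectors, and $p/n\to c\in(0,1)$.

**(G2)** The matrix $\Sigma$ belongs to the class $\mathcal C_b$ of covariance matrices with all eigenvalues in $[1,b]$, where $b\ge40$ is fixed.

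Let $S=YY^{\rm T}/n$ have eigenvalues $\lambda_1>\dots>\lambda_p$ and unit eigenvectors $\mathbf u_j$. The ideal estimator is
$$\widehat\Sigma_{\rm Ideal}=\sum_j(\mathbf u_j^{\rm T}\Sigma\mathbf u_j)\,\mathbf u_j\mathbf u_j^{\rm T}.$$

### 2.1. Splitting and averaging

Let $1\le m<n$ be the split location and $k=n-m$ the hold-out size. Let $\widetilde\Sigma_1$ and $\widetilde\Sigma_2$ be the sample covariance matrices of the first $m$ and the last $k$ observations. Write $\mathbf q_1,\dots,\mathbf q_p$ for the eigenvectors of $\widetilde\Sigma_1$, in decreasing order of eigenvalue. If $m<p$, the basis of the null space is drawn uniformly at random. The single-split estimator is
$$\widehat\Sigma_m=\sum_i(\mathbf q_i^{\rm T}\widetilde\Sigma_2\mathbf q_i)\,\mathbf q_i\mathbf q_i^{\rm T}.$$

The estimator $\widehat\Sigma_{m,M}$ averages it over $M$ distinct hold-out sets of size $k$, drawn uniformly and independently of the data. The numbers $m$ and $1\le M\le\binom nk$ are non-random.

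### 2.2. Efficiency loss and a benchmark

Until Section 4.2 the loss is $L(\Sigma,\widehat\Sigma)=\|\widehat\Sigma-\Sigma\|_F^2$. Define
$$\mathcal R(\Sigma,\widehat\Sigma)=\frac{\mathbb EL(\Sigma,\widehat\Sigma)-\mathbb EL(\Sigma,\widehat\Sigma_{\rm Ideal})}{p},\qquad \overline{EL}(\Sigma,\widehat\Sigma)=1-\frac{\mathbb EL(\Sigma,\widehat\Sigma_{\rm Ideal})}{\mathbb EL(\Sigma,\widehat\Sigma)}.$$

The first quantity is the excess risk per coordinate. The second is the efficiency loss of Lam (2016), with each loss replaced by its expectation. For our estimators they have the same order whenever the limiting population spectrum is not a point mass (see Section S.7).

As a benchmark we use the Ledoit–Péché formula with an empirical Stieltjes transform [see Bun, Bouchaud and Potters (2017) and Lin and Pan (2024)]. Put
$$\widehat m(z)=\frac1n\operatorname{tr}\Big(\frac{Y^{\rm T}Y}n-z\Big)^{-1},\qquad \widehat\Sigma_{\rm NL}=\sum_j\widehat d_j\mathbf u_j\mathbf u_j^{\rm T},$$
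where $\widehat d_j$ is $\lambda_j^{-1}|\widehat m(\lambda_j+{\rm i}n^{-1/2})|^{-2}$ truncated to $[1/n,n]$. The following bound is a by-product of our lemmas.

**PROPOSITION 1.** *Under* (G1) *and* (G2), $\ \sup_{\Sigma\in\mathcal C_b}\mathcal R(\Sigma,\widehat\Sigma_{\rm NL})\le n^{-1+o(1)}$.

## 3. An example with many weak factors

For $r=o(n)$, let $\Sigma^{(r)}$ be the diagonal matrix with the $r$ spikes
$$20+20a/r,\qquad a=1,\dots,r,$$
followed by $\lfloor(p-r)/2\rfloor$ entries equal to $2$, and with all other entries equal to $1$. Its limiting spectrum puts mass $1/2$ at each of $1$ and $2$. Assumptions (A1)′, (A2)′, (A3) and (A4) of Lam (2016) all hold.

**THEOREM 2.** *Assume* (G1), *and let $\Sigma=\Sigma^{(r)}$ with $r=\lfloor n^{5/7}\rfloor$. Then*
$$\min_{m,M}\overline{EL}(\Sigma,\widehat\Sigma_{m,M})=n^{-6/7+o(1)},\qquad\text{whereas}\qquad \overline{EL}(\Sigma,\widehat\Sigma_{\rm NL})\le n^{-1+o(1)}.$$

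The minimum allows tuning that depends on $\Sigma$, and it includes the average over all splits.

**REMARK 1.** Here is an informal account of the exponent. The hold-out estimate of a variance has an error of order $k^{-1/2}$. The same error moves the corresponding eigenvalue of $S$ by about $k^{1/2}/n$. The spikes are about $1/r$ apart, so for $k\ll(n/r)^2$ their eigenvectors hardly change from one split to another.

The errors are then correlated with the eigenvalue gaps of $S$, and these gaps are common to all splits. An error of order $r/n$ per spike survives the averaging, which costs $(r/n)^3$ in excess risk. A larger $k$ mixes the eigenvectors, but it causes a bias costing $(k/n)^2$. At $k=(n/r)^2$ the two costs agree when $r=n^{5/7}$.

## 4. The worst-case rate and the tuning of NERCOME

Define
$$\psi_n(k,M)=\frac1M\Big(\frac1k+\frac kn\Big)+\frac1{k^{3/2}}+\frac{k^2}{n^2}.$$

**THEOREM 3.** *Assume* (G1) *and* (G2), *and fix $\epsilon>0$. For all large $n$, all $1\le k<n$ and all $1\le M\le\binom nk$,*
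$$n^{-\epsilon}\psi_n(k,M)\le\sup_{\Sigma\in\mathcal C_b}\mathcal R(\Sigma,\widehat\Sigma_{n-k,M})\le n^{\epsilon}\psi_n(k,M).$$
*The lower bound already holds over the matrices $\Sigma^{(r)}$.*

### 4.1. Split location and number of splits

**COROLLARY 4.** *Assume* (G1) *and* (G2), *and let $M=n^{\beta+o(1)}$. Up to factors $n^{o(1)}$, the best hold-out size and the resulting worst-case excess risk are as follows.*

| Range of $\beta$ | Hold-out size $k$ | Worst-case excess risk |
|---|---|---|
| $0\le\beta\le1/4$ | $n^{1/2}$ | $n^{-1/2}/M$ |
| $1/4\le\beta\le3/7$ | $(nM)^{2/5}$ | $(nM)^{-3/5}$ |
| $\beta\ge3/7$ | $n^{4/7}$ | $n^{-6/7}$ |

*The worst-case rate $n^{-6/7+o(1)}$ is attained if and only if $k=n^{4/7+o(1)}$ and $M\ge n^{3/7-o(1)}$.*

**PROOF.** Weighted geometric means of pairs of terms show that $\psi_n$ is at least each of $n^{-1/2}/M$, $(nM)^{-3/5}$ and $n^{-6/7}$. The listed values of $k$ attain the largest of these three orders. For the last statement, the final two terms of $\psi_n$ force the value of $k$, and the term $k/(nM)$ then gives the condition on $M$. □

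### 4.2. Estimating the precision matrix

**COROLLARY 5.** *If $k$ is restricted to $k\ge\log n$, then Proposition 1 and Theorems 2 and 3 also hold for the inverse Stein's loss*
$$L(\Sigma,\widehat\Sigma)=\operatorname{tr}(\Sigma\widehat\Sigma^{-1})-\log\det(\Sigma\widehat\Sigma^{-1})-p.$$

**PROOF.** By the symmetry in Section S.1, $\mathbb E(\widehat\Sigma^{-1}\mid S)$ is diagonal in the basis $(\mathbf u_j)$. Hence $p\mathcal R=\mathbb EL(\widehat\Sigma_{\rm Ideal},\widehat\Sigma)$, as for the Frobenius loss in (S.4).

Let $\Gamma=\max(b,\|\widehat\Sigma\|,\|\widehat\Sigma^{-1}\|)$. The ratio of the two losses lies between $\Gamma^{-C}$ and $\Gamma^C$ for an absolute constant $C$. Given the training data, each eigenvalue of $\widehat\Sigma_m$ is a number in $[1,b]$ times a $\chi^2_k/k$ variable. By convexity, $\widehat\Sigma_{m,M}$ therefore satisfies $\mathbb E\Gamma^q\le C_qp$ for each fixed $q$ and all large $n$.

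The two excess risks thus agree up to a factor $n^{o(1)}$ and an additive term smaller than any power of $n$. The same is true for $\widehat\Sigma_{\rm NL}$, by Lemma 3 below and the truncation. The two ideal risks agree up to constants. □

## 5. Conclusion

For Gaussian data with $p/n\to c\in(0,1)$ and spectrum in $[1,b]$, $b\ge40$, averaging improves the worst-case excess risk of NERCOME from $n^{-1/2}$ to $n^{-6/7}$ and no further, up to factors $n^{o(1)}$. The obstacle is a thinly populated part of the spectrum, where different splits share part of their error. We have not treated $c\ge1$, data-dependent split locations, or upper bounds for non-Gaussian data.

## SUPPLEMENTARY MATERIAL: PROOFS

### S.1. Notation and elementary facts

The positive constants $C$ and $c_0$ may change from line to line, and do not depend on $n$, $k$, $M$ or $\Sigma$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

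An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\epsilon\zeta$ w.o.p. for every $\epsilon>0$, uniformly in all parameters. Such bounds survive polynomially many unions. They also survive expectations, conditional or not, since the variables to which we apply this have second moments bounded by a power of $n$.

Put $\kappa=k/n$ and $X=n^{-1/2}Y$, and let $Z$ consist of the last $k$ columns of $X$. The matrix $S'=S-ZZ^{\rm T}=(1-\kappa)\widetilde\Sigma_1$ has eigenvectors $\mathbf q_i$ and eigenvalues $\mu_i$. Write $\mathbb E'$ for expectation given $S'$, and set
$$\sigma_{ij}=\mathbf u_i^{\rm T}\Sigma\mathbf u_j,\qquad d_j=\sigma_{jj},\qquad P_{ji}=(\mathbf u_j^{\rm T}\mathbf q_i)^2,\qquad G=(S-z)^{-1}.$$
Let $\Pi$ be the orthogonal projection onto the matrices that are diagonal in the basis $(\mathbf u_j)$. Then $A=\Pi\Sigma$ is the ideal estimator. We decompose $\widehat\Sigma_m=A_1+N$, where
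$$A_1=\sum_i(\mathbf q_i^{\rm T}\Sigma\mathbf q_i)\mathbf q_i\mathbf q_i^{\rm T},\qquad N=\sum_i\xi_i\mathbf q_i\mathbf q_i^{\rm T},\qquad \xi_i=\mathbf q_i^{\rm T}(\widetilde\Sigma_2-\Sigma)\mathbf q_i.$$

*Until Section S.7 we assume $k\le n/\log n$.* Results for $S$ then apply uniformly to all sample sizes between $m$ and $n$.

The singular values of an $a\times a'$ standard Gaussian matrix, $a\le a'$, lie within $\sqrt a+t$ of $\sqrt{a'}$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. So w.o.p. all these sample spectra stay in
$$J=[\gamma_0,\gamma_1]=[(1-\sqrt c)^2/2,\ 5b],$$
at a fixed distance from its endpoints.

The right singular vectors of $X$ are Haar distributed given $S$, and $Z$ is Gaussian given $S'$. Hence
$$|Z^{\rm T}\mathbf u_j|^2+|Z^{\rm T}\mathbf q_i|^2\prec\kappa,\qquad \mathbf q_i^{\rm T}(\widetilde\Sigma_2-\Sigma)\mathbf q_l\prec k^{-1/2},\qquad\|N\|\prec k^{-1/2}.\tag{S.1}$$
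The eigenvalue equations give
$$(\lambda_j-\mu_i)\,\mathbf u_j^{\rm T}\mathbf q_i=\mathbf u_j^{\rm T}ZZ^{\rm T}\mathbf q_i.\tag{S.2}$$
Let $D_i$ be the derivative in $Z$ along $\Sigma\mathbf q_i\mathbf q_i^{\rm T}Z$. Gaussian integration by parts gives
$$\mathbb E'(\xi_if)=k^{-1}\mathbb E'(D_if),\qquad D_iS=\Sigma\mathbf q_i\mathbf q_i^{\rm T}ZZ^{\rm T}+ZZ^{\rm T}\mathbf q_i\mathbf q_i^{\rm T}\Sigma.\tag{S.3}$$

Finally, each orthogonal matrix $O$ commuting with $S$ preserves the law of $Y$ given $S$, under $Y\mapsto OY$. The conditional mean given $S$ of a rotation-equivariant matrix statistic is therefore fixed by $\Pi$. For every equivariant estimator this gives
$$p\,\mathcal R(\Sigma,\widehat\Sigma)=\mathbb E\|\widehat\Sigma-A\|_F^2.\tag{S.4}$$

### S.2. The Marčenko–Pastur equation for an arbitrary spectrum

Let $\nu$ put mass $\tau^2/n$ at each eigenvalue $\tau$ of $\Sigma$. Its total mass lies in $[p/n,b^2]$. With $R(\tau)=(\tau-\omega)^{-1}$, put
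$$F(\omega)=\omega-\frac\omega n\operatorname{tr}\Sigma(\Sigma-\omega)^{-1}=\omega+\frac{\operatorname{tr}\Sigma}n-\int R\,d\nu .$$
For $z=x+{\rm i}\eta\in\mathbb C^+$, the equation $F(\omega)=z$ has exactly one solution $\omega(z)\in\mathbb C^+$. Moreover $-1/\omega$ is the Stieltjes transform of a probability measure [Silverstein and Bai (1995)].

Write $v=\operatorname{Im}\omega$ and $h=\int|R|^2d\nu$. Direct calculation gives
$$\eta=v(1-h),\qquad F'=1-h-2{\rm i}v\!\int\! R|R|^2d\nu,\qquad \operatorname{Re}F'=1-h+2v^2\!\int\!|R|^4d\nu.\tag{S.5}$$
The first lemma uses computations familiar from Biane (1997).

**LEMMA 1.** *On bounded subsets of $\mathbb C^+$,*
$$|\omega|\le C,\qquad v\ge\eta,\qquad \operatorname{Re}\omega'>0,\qquad 1/2\le|\omega'|\le C\eta^{-2/3}.$$
*Thus $\omega$ extends continuously to the real line. For $x\in J$ we have $|\omega|\ge c_0$, and $\delta(x)=|\omega(x)|^2/x$ has total variation at most $C$ on $J$.*

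**PROOF.** Since $h<1$, we have $v\ge\eta$, $|\omega-z|\le C$ and $|F'|\le2$. If $|\omega|\le1/2$, then $|z|\le3|\omega|$. By (S.5) and the Cauchy–Schwarz inequality,
$$\operatorname{Re}F'\ge\max(\eta/v,c_0v^2)\ge c_0\eta^{2/3}.$$
Also $\operatorname{Im}(\omega R)=\tau\operatorname{Im}R>0$, so $\operatorname{Re}(\omega F')\ge(1-h)\operatorname{Re}\omega\ge-C\operatorname{Re}F'$. Hence $\operatorname{Re}\omega$ and $|\omega|^2+C\operatorname{Re}\omega$ both increase with $x$. □

We extend $\delta$ by constants outside $J$. The next lemma takes the place of regularity assumptions on the spectrum.

**LEMMA 2.** *Let $0<s\le1$, let the points $x_i\in J$ be at least $s$ apart, and put $z_i=x_i+{\rm i}s$. Then*
$$s\sum_iv(z_i)|\omega'(z_i)|^2\le C\log^2(2/s).$$

**PROOF.** Use the subscript $i$ for values at $z_i$. Divide the points into $O(\log^2(2/s))$ dyadic classes on which
$$v\le v_i<2v,\qquad Hv^2\le|F'(\omega_i)|<2Hv^2.$$
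Here $H\ge c_0$. Within a class, (S.5) and $R^3=R|R|^2+2{\rm i}v_iR^2|R|^2$ give $s\le4Hv^3$ and
$$\Big|1-\int R_i^2d\nu\Big|\le2Hv^2,\qquad\Big|\int R_i^3d\nu\Big|\le CHv,\qquad\int|R_i|^4d\nu\le H.\tag{S.6}$$

Suppose $\omega_i$ and $\omega_j$ in the class have real parts within $v$ of each other. Then $|R|\le3|R_i|$ on the segment joining them, and Taylor's formula for $F$ gives $|x_i-x_j|\le CHv^3$. Choose a maximal subset $\omega_1,\dots,\omega_K$ whose real parts are at least $v$ apart. The class has at most $CKHv^3/s$ members, so it contributes at most $CK/H$ to the sum. It remains to prove $K\le CH$.

Let $\phi=\sum_{i\le K}R_i$, $\ W_q=\sum_{i\le K}|R_i|^q$ and $\ell=\log(2K)$. By separation, $vW_1\le C\ell$ on the real line. Partial fractions give
$$\Psi:=\phi^2\sum_iR_i^2=-\tfrac13(\phi^3)'=\sum_i\big(R_i^4+2a_iR_i^3+b_iR_i^2\big),$$
where $a_i=\sum_{j\ne i}R_j(\omega_i)$ and $b_i=a_i^2-\sum_{j\ne i}R_j(\omega_i)^2$. We have $|a_i|\le C\ell/v$ and $|b_i|\le C\ell^2/v^2$. Also $\sum_ib_i=0$, because $\Psi=O(\tau^{-4})$ at infinity. Thus (S.6) gives $|\int\Psi\,d\nu|\le CKH\ell^2$.

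On the real line, $\operatorname{Im}R_i\le2v|R_i|^2$. Using $W_2^3\le W_1^2W_4$ and $W_3^2\le W_2W_4$, we get
$$\begin{aligned}\big|\Psi-|\phi|^2W_2\big|&\le4v|\phi|W_2^2+4v|\phi|^2W_3\\&\le8vW_1|\phi|(W_2W_4)^{1/2}\le\tfrac12|\phi|^2W_2+C\ell^2W_4.\end{aligned}$$
Hence $\int|\phi|^2W_2\,d\nu\le CKH\ell^2$.

If $\tau\in[1,b]$ is outside the interval spanned by the $\operatorname{Re}\omega_i$, all $R_i(\tau)$ lie in one quadrant, and so $|\phi|^2W_2\ge c_0K^3$. We may apply this argument to the left or the right half of the points. One of the halves spans an interval with at most half the mass of $\nu$. Therefore $K^2\le CH\log^2(2K)$, which implies $K\le CH$. □

### S.3. Two resolvent estimates

Local laws under regularity conditions are in Knowles and Yin (2017). We need one that is uniform over $\mathcal C_b$. Its proof is a discrete version of the method of characteristics [Huang and Landon (2019), von Soosten and Warzel (2019)].

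**LEMMA 3.** *Simultaneously for $x\in J$ and $1/n\le\eta\le1$,*
$$\widehat m(z)+1/\omega(z)\prec(n\eta)^{-1}.$$
*Consequently,*
$$\#\{j:|\lambda_j-x|\le\eta\}\prec1+n\eta\,v(z).\tag{S.7}$$

**PROOF.** By Lipschitz continuity it suffices to treat one $z$. Fix a small $\epsilon>0$, and suppose first that $n\eta v\ge n^\epsilon$. Then $v\ge n^{-1/2}$.

Extend the sample to $n_*=n^6$ observations. For $n\le\ell\le n_*$, let $K_\ell=(\mathbf y_\alpha^{\rm T}\mathbf y_\beta)_{\alpha,\beta\le\ell}$ and
$$g_\ell(\zeta)=\operatorname{tr}(K_\ell-\zeta)^{-1},\quad\zeta_\ell=nz+(\ell-n)\omega,\quad\eta_\ell=\operatorname{Im}\zeta_\ell,\quad\Delta_\ell=g_\ell(\zeta_\ell)+1/\omega.$$
We want to bound $\Delta_n=\widehat m(z)+1/\omega$.

Let $S_*$ be the sample covariance matrix of all $n_*$ observations. Since $\zeta_\ell=\omega\{\ell-p-\omega\operatorname{tr}(\Sigma-\omega)^{-1}\}$,
$$\Delta_{n_*}=\frac1{n_*}\operatorname{tr}\Big(S_*-\frac{\zeta_{n_*}}{n_*}\Big)^{-1}-\frac\omega{\zeta_{n_*}}\operatorname{tr}(\Sigma-\omega)^{-1}.$$
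Here $\|S_*-\Sigma\|\prec n^{-5/2}$ and $\zeta_{n_*}/n_*=\omega+O(n^{-9/2})$. So $\Delta_{n_*}\prec1/n_*\le C/\eta_{n_*}$.

We now remove one observation at a time. Given the spectra of $K_\ell,\dots,K_{n_*}$, the law of $K_\ell$ is orthogonally invariant. Put $\mathcal G=(K_\ell-\zeta_{\ell-1})^{-1}$, $g=\operatorname{tr}\mathcal G$ and $g'=\operatorname{tr}\mathcal G^2$. Differentiating Cramer's rule gives
$$g_{\ell-1}(\zeta_{\ell-1})=g-\frac{g'+a_2}{g+a_1},\qquad a_1=\ell\,\mathcal G_{\ell\ell}-g,\qquad a_2=\ell(\mathcal G^2)_{\ell\ell}-g'.$$
Both $a_1$ and $a_2$ are functions of the spectra of $K_\ell$ and $K_{\ell-1}$. They are centered quadratic forms in a uniform unit vector, with conditional $L^q$ norms at most $C_q\|\mathcal G\|_F$ and $C_q\|\mathcal G^2\|_F$.

Suppose that
$$|\Delta_\ell|\le n^{\epsilon/2}/\eta_\ell.\tag{S.8}$$
Since $\eta_\ell\ge n^\epsilon/v$, we then have $\operatorname{Im}g_\ell=(1+o(1))v/|\omega|^2$ on the segment $[\zeta_{\ell-1},\zeta_\ell]$. It follows that
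$$\|\mathcal G\|_F^2\le\frac{Cv}{\eta_\ell},\qquad\|\mathcal G^2\|_F^2\le\frac{Cv}{\eta_\ell^3},\qquad\Big|\frac{\omega g'}g\Big|\le(1+o(1))\frac v{\eta_\ell},$$
and $g=\Delta_\ell-1/\omega-\omega g'+O(v/\eta_\ell^2)$. Expanding the quotient gives
$$\Delta_{\ell-1}=\Big(1-\frac{\omega g'}g\Big)\Delta_\ell+\beta_\ell+O_\prec(v/\eta_\ell^2),\qquad\beta_\ell=\frac{g'a_1-ga_2}{g^2}.$$

Set $\beta_\ell=0$ when (S.8) fails. These are reverse martingale differences with $L^q$ norms at most $C_q(v/\eta_\ell^3)^{1/2}$. For $a>0$ we have $\sum_{s>\ell}v\eta_s^{-1-a}\le\eta_\ell^{-a}/a$. Burkholder's inequality therefore gives $\sum_{s>\ell}\beta_s\prec1/\eta_\ell$. So w.o.p., as long as (S.8) holds at all indices above $\ell$,
$$|\Delta_\ell|\le\frac{n^{\epsilon/4}}{\eta_\ell}+(1+o(1))\sum_{s>\ell}\frac v{\eta_s}|\Delta_s|.$$
Downward induction gives $|\Delta_\ell|\le n^{\epsilon/3}\eta_\ell^{-1}(\eta_{n_*}/\eta_\ell)^{\epsilon/42}$, which implies (S.8) at $\ell$. Thus (S.8) holds at $\ell=n$.

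If $n\eta v<n^\epsilon$, take the least $y>\eta$ with $ny\,v(x+{\rm i}y)=n^\epsilon$, and apply the first case at $x+{\rm i}y$. For a Stieltjes transform $f$, the quantity $t\operatorname{Im}f(x+{\rm i}t)$ increases with $t$ and dominates $t^2|f'(x+{\rm i}t)|$. Hence both $\widehat m$ and $1/\omega$ have derivatives $O(n^{\epsilon-1}t^{-2})$ for $t\le y$. Integrating from $y$ down to $\eta$ finishes the proof. □

**LEMMA 4.** *Let $Z$ be any set of columns of $X$, possibly all of them, and put $T=I-Z^{\rm T}GZ$. Condition on the other columns. For a fixed complex matrix $B$ and $q\ge2$,*
$$\begin{aligned}&\Big\|\operatorname{tr}(Z^{\rm T}BGZ)-\frac{\operatorname{tr}T}n\operatorname{tr}(\Sigma BG)\Big\|_{L^q}\\&\qquad\le C_q\Big\|\frac{\|BGZ\|_F}{\sqrt n}+\frac{\|BG\|_F\|T\|_F+\|BGZ\|_F\|GZ\|_F}n\Big\|_{L^q}.\end{aligned}$$

**PROOF.** Write $Z=n^{-1/2}\Sigma^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. Meyer's inequality [Nualart (2006), Section 1.5] states that a smooth vector field $V$ satisfies
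$$\|\langle\Gamma,V\rangle-\operatorname{div}V\|_{L^q}\le C_q\big\|\,|V|+\|\nabla V\|_F\big\|_{L^q},$$
with $C_q$ independent of the dimension. Take $V=n^{-1/2}\Sigma^{1/2}BGZ$. The identity $d(GZ)=G\,dZ\,T-GZ\,dZ^{\rm T}GZ$ bounds $\|\nabla V\|_F$ as required. It also gives
$$n\operatorname{div}V=\operatorname{tr}T\,\operatorname{tr}(\Sigma BG)-\operatorname{tr}(Z^{\rm T}G\Sigma BGZ),$$
and the last trace has modulus at most $b\|GZ\|_F\|BGZ\|_F$. □

Note that $T$ is a principal submatrix of $-z(X^{\rm T}X-z)^{-1}$.

### S.4. The ideal eigenvalues at two sample sizes

**LEMMA 5.** *We have $\mathbb E\|A-\delta(S)\|_F^2\prec1$ and $\sum_j\mathbb E\sigma_{j,j+1}^2\prec1$.*

**PROOF.** *Step 1: partial sums.* Apply Lemma 4 with $Z=X$ and $B=I$. Here $\operatorname{tr}T/n=-z\widehat m$ and $\operatorname{tr}(X^{\rm T}GX)=n-\operatorname{tr}T$. With Lemma 3 this gives, for $\eta\ge\eta_1=n^{\epsilon-1}$,
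$$\operatorname{tr}(\Sigma G)=n(\omega/z-1)+O_\prec(1/\eta).$$

Integrate this estimate, and that of Lemma 3, along the polygonal path through $x+{\rm i}\eta_1$, $x+{\rm i}$, $\gamma_1+{\rm i}$, $\gamma_1+{\rm i}\eta_1$. By Cauchy's theorem these integrals equal those along the horizontal segment. Take imaginary parts. Replacing the integrated Poisson kernels by indicators costs $O_\prec(n\eta_1)$, by (S.7). Moving the deterministic integrals to the real line costs $O(n\eta_1)$.

As $\epsilon$ is arbitrary, with $\varrho=\pi^{-1}\operatorname{Im}(-1/\omega)$ we obtain, uniformly in $x\in J$,
$$\#\{j:\lambda_j\ge x\}=n\int_x^{\gamma_1}\varrho+O_\prec(1),\qquad\sum_{\lambda_j\ge x}d_j=n\int_x^{\gamma_1}\delta\varrho+O_\prec(1).$$
Since $\delta$ has bounded variation,
$$B_j:=\sum_{i\le j}\{d_i-\delta(\lambda_i)\}\prec1.\tag{S.9}$$

*Step 2: two exact identities.* Give the eigenvectors independent random signs. Conditionally on $\Lambda=\operatorname{diag}(\lambda_j)$, the matrix $U=(\mathbf u_j)$ has Haar density proportional to $e^{-\mathcal H}$, where $\mathcal H=\frac n2\operatorname{tr}(\Sigma^{-1}U\Lambda U^{\rm T})$. Along a flow that preserves Haar measure, $\mathbb E(\dot f\mid\Lambda)=\mathbb E(f\dot{\mathcal H}\mid\Lambda)$.

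Fix $i<j$, and put $\theta_{ij}=\mathbf u_i^{\rm T}\Sigma^{-1}\mathbf u_j$. For the rotation $\dot{\mathbf u}_i=\mathbf u_j$, $\dot{\mathbf u}_j=-\mathbf u_i$, we have $\dot{\mathcal H}=n(\lambda_i-\lambda_j)\theta_{ij}$. Taking $f=\theta_{ij}$ gives
$$n(\lambda_i-\lambda_j)\mathbb E(\theta_{ij}^2\mid\Lambda)=\mathbb E(\theta_{jj}-\theta_{ii}\mid\Lambda).\tag{S.10}$$

Next use the flow $\dot U=\Sigma W\Sigma U$, where $W=\mathbf u_i\mathbf u_j^{\rm T}-\mathbf u_j\mathbf u_i^{\rm T}$. Let $(K_a)$ be an orthonormal eigenbasis of the map $K\mapsto\Sigma K\Sigma$ on skew matrices. The divergence of the flow is a combination of the numbers $\langle K_aW-WK_a,K_a\rangle$, which all vanish. So the flow preserves Haar measure. With $e_i=\mathbf u_i^{\rm T}\Sigma^2\mathbf u_i$, differentiation gives
$$\dot{\mathcal H}=n(\lambda_i-\lambda_j)\sigma_{ij},\qquad\dot\sigma_{ij}=d_je_i-d_ie_j,\qquad(d_id_j)^{\textstyle\cdot}=2\sigma_{ij}\dot\sigma_{ij}.$$

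Thus $a=(d_id_j-\sigma_{ij}^2)^{1/2}\ge1$ is conserved. The function $f=a^{-1}\arctan(\sigma_{ij}/a)$ satisfies $\dot f=e_i/d_i-e_j/d_j$ and $\sigma_{ij}f\ge\sigma_{ij}^2/b^2$. Combining this with (S.10), we get
$$\mathbb E\{n(\lambda_i-\lambda_j)(\sigma_{ij}^2+\theta_{ij}^2)\}\le Q_i-Q_j,\tag{S.11}$$
where $Q_i=\mathbb E(b^2e_i/d_i-\theta_{ii})$ is bounded.

*Step 3: neighboring eigenvectors.* The rotation applied to $f=\sigma_{ij}(d_j-d_i)$ gives
$$|\mathbb E(d_i-d_j)^2-4\mathbb E\sigma_{ij}^2|\le b(Q_i-Q_j).\tag{S.12}$$
Let $l$ be $\lceil n^\epsilon\rceil$ or $\lceil n^\epsilon\rceil+1$. By (S.7), $n(\lambda_j-\lambda_{j+l})\ge1$ w.o.p. Summing (S.11) and (S.12) therefore gives $\sum_j\mathbb E(d_j-d_{j+l})^2\le Cl$.

Each $d_j-d_{j+1}$ is a difference of two such increments. Hence $\sum_j\mathbb E(d_j-d_{j+1})^2\prec1$, and (S.12) proves the second assertion.

*Step 4: summation by parts.* The rotation of $\mathbf u_j$ and $\mathbf u_{j+1}$, applied to $f=B_j\sigma_{j,j+1}$, gives
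$$\mathbb E\{B_j(d_j-d_{j+1})\}=2\mathbb E\sigma_{j,j+1}^2-\mathbb E\{n(\lambda_j-\lambda_{j+1})\theta_{j,j+1}\sigma_{j,j+1}B_j\}.$$
By (S.9), (S.11) and Step 3, the sum over $j$ is $O_\prec(1)$. With $\varepsilon_j=d_j-\delta(\lambda_j)$,
$$\sum_j\varepsilon_j^2=\sum_{j<p}B_j(\varepsilon_j-\varepsilon_{j+1})+B_p\varepsilon_p.$$
The remaining terms are $O_\prec(1)$, by (S.9) and the bounded variation of $\delta$. □

Define
$$\operatorname{osc}_s(x)=s+\sup\{|\omega(z)-\omega(x)|:\operatorname{Im}z\ge0,\ |z-x|\le s\}.$$
We claim that
$$\sum_j\operatorname{osc}_s(\lambda_j)^2\prec ns^2,\qquad n^{-1/2}\le s\le C.\tag{S.13}$$

This is trivial for $s>1$. Otherwise take a grid $(x_i)$ of spacing $s$ in $J$, and put $z_i=x_i+{\rm i}s$. Since $\operatorname{Re}\omega'>0$, the Schwarz–Pick lemma gives
$$|\omega'(x+{\rm i}y)|\le C(s/y)|\omega'(z_i)|\qquad\text{for }|x-x_i|\le2s,\ y\le s.$$
Integrate this for $y\ge s^3$, and use Lemma 1 below that height. We get $\operatorname{osc}_s(x)\prec s|\omega'(z_i)|$ for $|x-x_i|\le s$. By (S.7) and $v(z_i)\ge s$, this interval contains $O_\prec(ns\,v(z_i))$ eigenvalues. Lemma 2 now proves (S.13).

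**PROOF OF PROPOSITION 1.** Lemma 3 gives $\widehat d_j-\delta(\lambda_j)\prec\operatorname{osc}_{n^{-1/2}}(\lambda_j)$. Apply (S.13), Lemma 5 and (S.4). □

**LEMMA 6.** *We have $\mathbb E\|\Pi A_1-A\|_F^2\prec1+k^2/n$.*

**PROOF.** Let $\omega_1$ and $\delta_1$ be the functions defined with sample size $m$. By Lemma 5 we may replace $A$ by $\delta(S)$ and $A_1$ by $\delta_1(\widetilde\Sigma_1)$.

The definition of $F$ gives $\omega_1(z)=\omega\big(z+\kappa(\omega_1(z)-z)\big)$. Put $s_0=\kappa+n^{-1/2}$. If $s\ge s_0$ and $|\mu_i-\lambda_j|\le2s$, then w.o.p.
$$|\delta_1(n\mu_i/m)-\delta(\lambda_j)|\le C\operatorname{osc}_{Cs}(\lambda_j).$$

Let $V$ have as columns the $\mathbf q_i$ with $\mu_i$ in a fixed interval of length $s$. There are $O_\prec(ns)$ of them, and they are independent of $Z$, so $\|V^{\rm T}Z\|^2\prec s$. Cover $J$ by such intervals. Then (S.1) and (S.2) give
$$\sum_{i:\,s<|\mu_i-\lambda_j|\le2s}P_{ji}\prec\kappa/s.$$
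Since $\sum_iP_{ji}=1$, it follows that
$$\mathbf u_j^{\rm T}\delta_1(\widetilde\Sigma_1)\mathbf u_j-\delta(\lambda_j)\prec\sum_{s=2^ls_0\le C}\frac{s_0}s\operatorname{osc}_{Cs}(\lambda_j).$$
By (S.13), the sum of squares over $j$ is $O_\prec(ns_0^2)$. □

### S.5. An upper bound for the noise that survives averaging

**LEMMA 7.** *We have $\mathbb E\|\Pi N\|_F^2\prec nk^{-3/2}$.*

**PROOF.** Fix a small $\epsilon>0$, and let $\eta=n^{\epsilon-1}\sqrt k$. Then
$$\|\Pi N\|_F^2\le\sum_{j,l}\frac{4\eta^2(\mathbf u_j^{\rm T}N\mathbf u_l)^2}{(\lambda_j-\lambda_l)^2+4\eta^2}=\frac\eta\pi\int_{\mathbb R}\operatorname{tr}(NGNG^*)\,dx.$$
The part $x\notin J$ contributes $O_\prec(\eta n/k)$, which is negligible. So it suffices to prove
$$\mathbb E\operatorname{tr}(NGNG^*)\prec n^2/k^2\qquad\text{for }x\in J.\tag{S.14}$$

If $v=v(z)\le\eta/\kappa$, Lemma 3 gives $\|G\|_F^2\prec n^2/k$, and (S.14) follows from (S.1). Assume from now on that $v>\eta/\kappa$. Then $kv\ge n\eta$, $\ n\eta v\ge1$ and $\operatorname{Im}\widehat m\prec v$. Since $v\ge\eta\log n$, the number $t=z/\omega$ satisfies $\operatorname{Im}t\le-c_0v$.

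*Step 1: the resolvent given $S'$.* Orthogonal invariance of $X^{\rm T}X$, Lemma 3 and (S.1) give
$$(T-tI)_{\alpha\beta}\prec\sqrt{\frac v{n\eta}},\qquad\|T\|_F^2\prec\frac{k^2v}{n\eta},\qquad\|GZ\|_F^2\prec\frac{kv}\eta.$$

Let $\mathbf a$ be a real $S'$-measurable vector. For a column $\mathbf x$ of $Z$, put $G_-=(S-\mathbf x\mathbf x^{\rm T}-z)^{-1}$. By independence, $\mathbf x^{\rm T}G_-\mathbf a\prec n^{-1/2}|G_-\mathbf a|$. Also
$$G_-\mathbf a=G\mathbf a+G\mathbf x\,(\mathbf x^{\rm T}G_-\mathbf a),\qquad \mathbf x^{\rm T}G\mathbf x\prec1,\qquad|G\mathbf x|^2\prec1/\eta.$$
Since $n\eta\ge n^\epsilon$, we get $|G_-\mathbf a|\prec|G\mathbf a|$, and then $|Z^{\rm T}G\mathbf a|^2\prec\kappa|G\mathbf a|^2$.

For an $S'$-measurable complex vector $\mathbf a'$, Lemma 4 with $B=\mathbf a'\mathbf a^{\rm T}$ now gives
$$\begin{aligned}\mathbb E'|\mathbf a^{\rm T}G(ZZ^{\rm T}-\kappa t\Sigma)\mathbf a'|^2&\prec\frac{\kappa^2v}{n\eta}|\mathbf a'|^2\,\mathbb E'|G\mathbf a|^2\\&=n^{-2\epsilon}\kappa v|\mathbf a'|^2\,\mathbb E'\operatorname{Im}(\mathbf a^{\rm T}G\mathbf a).\end{aligned}\tag{S.15}$$

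Let $\widetilde G=(S'+\kappa t\Sigma-z)^{-1}$. Then
$$\widetilde G-G=G(ZZ^{\rm T}-\kappa t\Sigma)\widetilde G,\qquad \operatorname{Im}\widetilde G\succeq c_0\kappa v\,\widetilde G^*\widetilde G.$$
For real $\mathbf a$ and $\mathbf a'$, we apply (S.15) with $\widetilde G\mathbf a'$ in place of $\mathbf a'$ and obtain
$$\mathbb E'|\mathbf a^{\rm T}(G-\widetilde G)\mathbf a'|^2\prec n^{-2\epsilon}\operatorname{Im}(\mathbf a'^{\rm T}\widetilde G\mathbf a')\,\mathbb E'\operatorname{Im}(\mathbf a^{\rm T}G\mathbf a).$$
Taking $\mathbf a'=\mathbf a$ shows that $\mathbb E'\operatorname{Im}(\mathbf a^{\rm T}G\mathbf a)$ and $\operatorname{Im}(\mathbf a^{\rm T}\widetilde G\mathbf a)$ agree within a factor $2$, w.o.p. Consequently,
$$\begin{gathered}\mathbb E'|\mathbf a^{\rm T}G\mathbf a'|^2\prec|\mathbf a^{\rm T}\widetilde G\mathbf a'|^2+|\mathbf a^{\rm T}\widetilde G\mathbf a|\,|\mathbf a'^{\rm T}\widetilde G\mathbf a'|,\\ \|\widetilde G\|_F^2\le\frac{C\operatorname{Im}\operatorname{tr}\widetilde G}{\kappa v}\prec\frac{n^2}k.\end{gathered}\tag{S.16}$$

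*Step 2: integration by parts.* Put $\mathbf s_i=\Sigma\mathbf q_i$, $\ \mathbf b_i=ZZ^{\rm T}\mathbf q_i$ and $G_{il}=\mathbf q_i^{\rm T}G\mathbf q_l$. Define
$$h_i=\mathbf q_i^{\rm T}G\mathbf b_i,\qquad w_i=|G_{ii}|+|\mathbf q_i^{\rm T}G\mathbf s_i|+|\mathbf s_i^{\rm T}G\mathbf s_i|.$$
From (S.7), (S.16) and (S.15), in that order,
$$\sum_iw_i\le C\sum_j|\lambda_j-z|^{-1}\prec n,\qquad\sum_i\mathbb Ew_i^2\prec\frac{n^2}k,\qquad\sum_i\mathbb E|h_i|^2\prec k.\tag{S.17}$$

By (S.3), the left side of (S.14) equals $k^{-1}\sum_i\mathbb ED_i(\mathbf q_i^{\rm T}GNG^*\mathbf q_i)$. We must show that this sum is $O_\prec(n^2/k)$.

When $D_i$ falls on $N$, it produces $\sum_l(D_i\xi_l)|G_{il}|^2$. Here
$$D_i\xi_l=2(\mathbf q_l^{\rm T}\mathbf s_i)(\mathbf q_l^{\rm T}\widetilde\Sigma_2\mathbf q_i)\prec(\mathbf q_l^{\rm T}\mathbf s_i)^2+k^{-1/2}.$$
The symmetric array $(\mathbf q_l^{\rm T}\mathbf s_i)^2$ has row sums at most $b^2$. So (S.16) and $\|G\|_F^2\prec n/\eta$ bound the total of these terms by $O_\prec(n^2/k)$.

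Since $D_iG=-G(\mathbf s_i\mathbf b_i^{\rm T}+\mathbf b_i\mathbf s_i^{\rm T})G$, the other terms have modulus at most
$$2\|N\|\big(w_i|G\mathbf b_i|+|h_i|\,|G\mathbf s_i|\big)|G\mathbf q_i|.$$
We have $G\mathbf b_i=\mathbf q_i+(z-\mu_i)G\mathbf q_i$, and thus $h_i=1+(z-\mu_i)G_{ii}$. The identity $\eta|G\mathbf a|^2=\operatorname{Im}(\mathbf a^{\rm T}G\mathbf a)$ then gives
$$\eta|G\mathbf b_i||G\mathbf q_i|\le2+|h_i|,\qquad\eta|G\mathbf s_i||G\mathbf q_i|\le w_i.$$
These terms therefore total at most $4\|N\|\eta^{-1}\sum_iw_i(1+|h_i|)$. By (S.17) the expectation is $O_\prec(nk^{-1/2}/\eta)$, which is $O_\prec(n^2/k)$. □

### S.6. A lower bound for the noise in the example

In this section $\Sigma=\Sigma^{(r)}$ and $\rho=r/n$. We assume that, for some fixed $\epsilon>0$,
$$\sqrt n\le r\le n^{1-\epsilon}k^{-1/2}.\tag{S.18}$$
In particular, $k\rho^2\le n^{-2\epsilon}$. Interlacing with the spike block and the remaining block of $S$ shows that $\lambda_r\ge15$ and $\lambda_{r+1}\le9$ w.o.p.

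For $x\ge10$, the equation $F(\omega)=z$ and the bound $h<1$ give $\operatorname{Re}\omega\ge6$. The eigenvalues $1$ and $2$ then contribute at most $1/4$ to $h$. The spikes contribute at most $Cn^{-1}(v^{-2}+r/v)$. Either $h\le1/2$, in which case $v\le2\eta$, or the spikes contribute at least $1/4$, in which case $v\le C\rho$. Using (S.7) with $\eta=1/r$, we obtain
$$\#\{j:\lambda_j\in I\}\prec1+r|I|\qquad\text{for all intervals }I\subset[10,\infty).\tag{S.19}$$

**LEMMA 8.** *Assume* (S.18), *and let $g_j=\min_{l\ne j}|\lambda_j-\lambda_l|$. Then*
$$\sum_{j\le r}\mathbb E\min\{1,(ng_j)^{-2}\}\prec r\rho^2.$$

**PROOF.** Write $x_{ij}=\lambda_i-\lambda_j$. The density $f$ of the ordered eigenvalues is proportional to
$$\prod_{i<j}x_{ij}\ \prod_i\lambda_i^{(n-p-1)/2}\ \mathcal I(\Lambda),\qquad\mathcal I=\int e^{-\mathcal H}dU$$
[Muirhead (1982), Section 3.2]. By (S.10), $(\partial_i-\partial_j)\log\mathcal I\ge0$ for $i<j$.

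Fix $\alpha\in(0,1)$. Let $\chi(x)=(rx)^\alpha$ for $x\le1/r$, and $\chi(x)=(2-rx)_+$ otherwise. Consider the vector field
$$V=\zeta\sum_{i<j\le r}\frac{\chi(x_{ij})}{x_{ij}}(\partial_i-\partial_j),\qquad\zeta=\min(1,x_{r,r+1})^2.$$
The field $fV$ vanishes on the boundary of the ordered region and has integrable derivatives. Hence $\mathbb E(\operatorname{div}V+V\log f)=0$.

Put $\Xi=\sum_{i<j\le r}r^\alpha x_{ij}^{\alpha-2}\mathbf 1\{x_{ij}\le1/r\}$. By (S.19), only $O_\prec(r)$ pairs $i<j\le r$ have $x_{ij}\le2/r$. We sort the terms of $\operatorname{div}V+V\log f$ into five groups.

1. Differentiating $\chi(x_{ij})/x_{ij}$, together with the factor $x_{ij}$ of the same pair in $f$, gives $2\zeta\sum\chi'(x_{ij})/x_{ij}\ge2\alpha\zeta\Xi-O_\prec(r^3)$.

2. Three of the first $r$ eigenvalues, with successive gaps $x$ and $y$ labeled so that $x\le y$, contribute
$$\zeta\,\frac{(x+y)\chi(x+y)-x\chi(x)-y\chi(y)}{xy(x+y)}.$$
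This is nonnegative if $x+y\le1/r$, and zero if $x\ge2/r$. Otherwise $y\ge1/(2r)$, and it is at least $-4/y^2$ because $x\chi(x)$ is $2$-Lipschitz. By (S.19) the total is at least $-O_\prec(r^3)$.

3. For the pair $(i,j)$, each $l>r$ contributes $-\zeta\chi(x_{ij})/(x_{il}x_{jl})\ge-\chi(x_{ij})$. The powers of $\lambda_i$ and $\lambda_j$ contribute at least $-(n-p)\chi(x_{ij})$. The total is at least $-O_\prec(nr)$, and $nr\le r^3$.

4. The contribution of $\mathcal I$ is nonnegative.

5. The derivative of $\zeta$ contributes at least $-2\sqrt\zeta\sum_{i<r}\chi(x_{ir})/x_{ir}$. By Young's inequality this is at least $-\alpha\zeta\Xi-Cr^3$.

It follows that $\mathbb E(\zeta\Xi)\prec r^3$. We have $\zeta=1$ w.o.p., and on that event
$$\sum_{j\le r}\min\{1,(ng_j)^{-2}\}\le r\rho^2+2n^{\alpha-2}r^{-\alpha}\Xi.$$
The expectation is $O_\prec(r\rho^{2-\alpha})$, and $\alpha$ is arbitrary. □

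**LEMMA 9.** *Under* (S.18), $\ \mathbb E\|\mathbb E(\Pi N\mid S)\|_F^2\ge c_0r^3/n^2$ *for all large $n$.*

**PROOF.** *Step 1: adding one observation.* Let $S^{(\ell)}$ be the sum of $\mathbf x\mathbf x^{\rm T}$ over the first $\ell$ columns of $X$, where $m\le\ell\le n$. In this step only, $\lambda_j$, $\mathbf u_j$ and $g_j$ refer to $S^{(\ell)}$. Let $\mathbf x$ be the next column, and put $a_l=\mathbf u_l^{\rm T}\mathbf x\prec n^{-1/2}$.

Fix $j\le r$, and suppose $ng_j\ge n^{\epsilon'}$ for a fixed $\epsilon'>0$. The increment $y$ of $\lambda_j$ solves
$$y\Big(1-\sum_{l\ne j}\frac{a_l^2}{\lambda_j+y-\lambda_l}\Big)=a_j^2.$$
For $0\le y\le g_j/2$, the terms $l>r$ sum to a number in $[0,1/3]$, since $|\mathbf x|^2\le2$ w.o.p. By (S.19), the other terms sum to $O_\prec((ng_j)^{-1}+\rho)$. The bracket thus lies in $[1/2,3/2]$. By interlacing, w.o.p.,
$$\tfrac23a_j^2\le y\le2a_j^2.\tag{S.20}$$

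The new eigenvector is proportional to $\sum_la_l(\lambda_j+y-\lambda_l)^{-1}\mathbf u_l$. The squared sine of its angle with $\mathbf u_j$ is therefore at most
$$Ca_j^2\sum_{l\ne j}\frac{a_l^2}{(\lambda_j-\lambda_l)^2}\prec(ng_j)^{-2}+\rho^2.$$
As $\epsilon'$ is arbitrary, Lemma 8 shows that these squared sines, summed over all $j\le r$, have expectation $O_\prec(r\rho^2)$.

*Step 2: adding $k$ observations.* Let $\pi_j^{(\ell)}$ be the $j$th eigenprojection of $S^{(\ell)}$. By the sign symmetry of Section S.1,
$$\mathbb E(\pi_j^{(m)}\mid S^{(\ell)})=\sum_l\beta_l\pi_l^{(\ell)},\qquad0\le\beta_l\le1.$$
Conditioning also on the next column changes nothing. Hence
$$\mathbb E\langle\pi_j^{(m)},\pi_j^{(\ell+1)}\rangle\ge\mathbb E\langle\pi_j^{(m)},\pi_j^{(\ell)}\rangle-\mathbb E\big(1-\langle\pi_j^{(\ell)},\pi_j^{(\ell+1)}\rangle\big).$$
Summing over $\ell$ and $j$ gives
$$\sum_{j\le r}\mathbb E(1-P_{jj})\prec kr\rho^2\le rn^{-2\epsilon}.\tag{S.21}$$

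Choose signs so that $\mathbf u_j^{\rm T}\mathbf q_j\ge0$. Call $j<r$ *good* if
$$r(\lambda_j-\lambda_{j+1})<4\gamma_1,\qquad\lambda_j-\mu_j\ge\kappa/75,\qquad\mathbf u_j^{\rm T}\mathbf q_j\ge1/2.$$
The first condition fails for at most $r/4$ indices w.o.p. By (S.21), the third fails for $o(r)$ indices in expectation.

For the second condition take $\epsilon'=\epsilon/2$. By Lemma 8, the expected number of indices with $ng_j<n^{\epsilon'}$ at some step is $O_\prec(n^\epsilon kr\rho^2)=o(r)$. For the other indices, (S.20) applies at all $k$ steps. The sum of $na_j^2$ over the steps dominates a $\chi_k^2$ variable, and $\mathbb P(\chi_k^2\le k/50)\le(e/50)^{1/2}<1/4$. The expected number of good indices is thus at least $r/2-o(r)$.

*Step 3: correlation with the gaps.* For $j<r$, put $\phi_j=\min\{r(\lambda_j-\lambda_{j+1}),4\gamma_1\}$. By (S.3),
$$\mathbb E(\xi_j\phi_j)=\frac rk\,\mathbb E\big[\mathbf 1\{\phi_j<4\gamma_1\}(D_j\lambda_j-D_j\lambda_{j+1})\big],$$
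where $D_j\lambda_l=2(\mathbf u_l^{\rm T}\Sigma\mathbf q_j)(\mathbf q_j^{\rm T}ZZ^{\rm T}\mathbf u_l)$. By (S.1) and (S.2),
$$D_j\lambda_j-D_j\lambda_{j+1}=2d_j(\lambda_j-\mu_j)\mathbf u_j^{\rm T}\mathbf q_j+O_\prec\big(\kappa|\mathbf u_j-\mathbf q_j|+\kappa|\sigma_{j,j+1}|\big).$$

The main term is always nonnegative, and is at least $\kappa/75$ for good $j$. By (S.21) and Lemma 5, the errors have expected sum $O_\prec(\kappa rn^{-\epsilon}+\kappa\sqrt r)$. Therefore
$$\sum_{j<r}\mathbb E(\xi_j\phi_j)\ge c_0r\rho.$$

The matrix $B=\sum_{j<r}\phi_j\mathbf u_j\mathbf u_j^{\rm T}$ is a function of $S$, with $\|B\|_F^2\le Cr$. Moreover,
$$\Big|\langle\Pi N,B\rangle-\sum_{j<r}\xi_j\phi_j\Big|\le C\|N\|\sum_{j<r}(1-P_{jj}).$$
The right side has expectation $O_\prec(\sqrt k\,r\rho^2)=o(r\rho)$. So $\mathbb E\langle\mathbb E(\Pi N\mid S),B\rangle\ge c_0r\rho$, and the Cauchy–Schwarz inequality completes the proof. □

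### S.7. Proofs of Theorems 2 and 3

We now allow all $1\le k<n$. Let $\overline\Sigma=\mathbb E(\widehat\Sigma_m\mid S)$. Write $\mathcal R_1$, $\mathcal R_{\rm all}$ and $\mathcal R_*$ for the excess risks of $\widehat\Sigma_m$, of the average over all splits, and of $\overline\Sigma$. By (S.4) and Jensen's inequality, $\mathcal R_*\le\mathcal R_{\rm all}\le\mathcal R_1$. Also
$$\overline\Sigma-A=\mathbb E(\Pi N\mid S)+\mathbb E(\Pi A_1-A\mid S).\tag{S.22}$$

*The effect of averaging.* The variance formula for sampling without replacement gives
$$\mathcal R(\Sigma,\widehat\Sigma_{m,M})=\gamma\mathcal R_1+(1-\gamma)\mathcal R_{\rm all},\qquad\gamma=\frac{\binom nk-M}{M\{\binom nk-1\}}.\tag{S.23}$$
For $k\le n/\log n$ we claim that
$$\mathcal R_{\rm all}\le\mathcal R_*+4\kappa\mathcal R_1.\tag{S.24}$$
The argument is the one behind the correlation inequalities of Carlen, Lieb and Loss (2004) and Barthe et al. (2011).

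Given $S$, write $X=X_0O$ with $O$ Haar distributed on $SO(n)$. Take $K=\lfloor n/k\rfloor$ disjoint hold-out sets $I_s$. Let $f_s$ be a fixed entry of the corresponding estimator minus $\overline\Sigma$. It has conditional mean zero, and given $S$ it depends only on the columns in $I_s$.

Let $\mathcal L_{\alpha\beta}$ generate the rotation of columns $\alpha$ and $\beta$. It commutes with the Laplacian $\Delta=\sum_{\alpha<\beta}\mathcal L_{\alpha\beta}^2$. So $\mathcal L_{\alpha\beta}(-\Delta)^{-1/2}f_s=0$ unless $I_s$ contains $\alpha$ or $\beta$, which happens for at most two values of $s$. Thus
$$\Big\|\sum_sf_s\Big\|_{L^2}^2=\sum_{\alpha<\beta}\Big\|\sum_s\mathcal L_{\alpha\beta}(-\Delta)^{-1/2}f_s\Big\|_{L^2}^2\le2\sum_s\|f_s\|_{L^2}^2.$$
The average over these $K$ splits therefore has excess risk at most $\mathcal R_*+2\mathcal R_1/K$. Averaging it over permutations proves (S.24).

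*Moment identities.* Let $a=\mathbb E\|A\|_F^2$ and $a_1=\mathbb E\|A_1\|_F^2$. Both lie in $[p,b^2p]$. As in Lamrani, Bongiorno and Potters (2025), the moments of $\chi^2_k$ give
$$\mathbb E\|\widehat\Sigma_m\|_F^2=(1+2/k)a_1,\qquad p\mathcal R_1=a-a_1+2a_1/k.\tag{S.25}$$
In particular, $\mathcal R_1\le3b^2$.

Since $A$ commutes with $S$, we have $\|\Sigma S-S\Sigma\|_F\le2\|S\|\,\|\Sigma-A\|_F$. In terms of the eigenvalues $\tau_i$ of $\Sigma$,
$$\mathbb E\|\Sigma S-S\Sigma\|_F^2=\frac1n\sum_{i,j}\tau_i\tau_j(\tau_i-\tau_j)^2.$$
If the limiting spectrum is not a point mass, the ideal risk $\|\Sigma\|_F^2-a$ is therefore of order $p$, and $\overline{EL}\asymp\mathcal R$. This applies to every $\Sigma^{(r)}$.

Put $\Theta=\|\Sigma\|_F^2-\mathbb E\|\widehat\Sigma_m\|_F^2$. By (S.25) and $\mathcal R_1\ge0$, we have $\Theta\ge\|\Sigma\|_F^2-a-4b^2p/k$. So for $\Sigma=\Sigma^{(r)}$ we have $\Theta\ge c_0p$ once $k\ge\sqrt n$. Next,
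$$\mathbb E\langle A,\widetilde\Sigma_1\rangle=\mathbb E\langle A,\widetilde\Sigma_2\rangle=\mathbb E\langle\widehat\Sigma_m,\widetilde\Sigma_1\rangle=\|\Sigma\|_F^2,\qquad\langle\widehat\Sigma_m,\widetilde\Sigma_2\rangle=\|\widehat\Sigma_m\|_F^2.$$
Consequently,
$$\mathbb E\langle A-\overline\Sigma,S\rangle=\kappa\Theta,\qquad\mathbb E\langle A-\widehat\Sigma_m,\widetilde\Sigma_2\rangle=\Theta.$$
We have $\mathbb E\|S\|_F^2\le Cp$ and $\mathbb E\|\widetilde\Sigma_2\|_F^2\le Cp^2/k$. The Cauchy–Schwarz inequality gives
$$\mathcal R_*\ge c_0\kappa^2,\qquad\mathcal R_1\ge c_0\kappa\qquad\text{for }\Sigma=\Sigma^{(r)},\ k\ge\sqrt n.\tag{S.26}$$

For $k<\sqrt n$, apply (S.4) to the equivariant matrix $\delta_1(\widetilde\Sigma_1)$. Its risk is at least $\|\Sigma\|_F^2-a$. By Lemma 5 that risk equals $\|\Sigma\|_F^2-a_1+O_\prec(1)$. Hence $a_1\le a+O_\prec(1)$, and (S.25) gives $\mathcal R_1\ge1/k$. Together with (S.26),
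$$\mathcal R_1\ge c_0(1/k+k/n)\qquad\text{for }\Sigma=\Sigma^{(r)}\text{ and all }k.\tag{S.27}$$

**PROOF OF THEOREM 3.** We begin with the upper bound. It is trivial for $k>n/\log n$, because $\mathcal R_1\le3b^2$. For smaller $k$, (S.22) and Lemmas 6 and 7 give
$$\mathcal R_*\prec k^{-3/2}+n^{-1}+\kappa^2,$$
and the term $n^{-1}$ is dominated by the other two. By Lemma 6,
$$a-a_1\le2\mathbb E\langle A,A-\Pi A_1\rangle\prec\sqrt n+k.$$
So (S.25) gives $\mathcal R_1\prec1/k+k/n$. Substituting these bounds in (S.23) and (S.24) proves the upper bound.

For the lower bound, fix a small $\epsilon>0$. If $k\le n^{4/7-\epsilon}$, take $r=\lfloor n^{1-\epsilon}k^{-1/2}\rfloor$. Then (S.18) holds, and $r^3/n^2$ exceeds $1+k^2/n$ by a factor of at least $c_0n^{\epsilon/2}$. By (S.22) and Lemmas 6 and 9,
$$\mathcal R_*\ge c_0n^{-3\epsilon}k^{-3/2}.$$
If $k>n^{4/7-\epsilon}$, use (S.26) instead. In both cases some $\Sigma^{(r)}$ satisfies
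$$\mathcal R_*\ge c_0n^{-4\epsilon}(k^{-3/2}+\kappa^2).$$

If $M\le n/2$, then $\gamma\ge1/(2M)$, and (S.27) supplies the first term of $\psi_n$. If $M>n/2$, that term is at most $2(k^{-3/2}+\kappa^2)$. As $\epsilon$ is arbitrary, the theorem follows. □

**PROOF OF THEOREM 2.** Fix a small $\epsilon>0$. If $k\le n^{4/7-2\epsilon}$, then (S.18) holds with $r=\lfloor n^{5/7}\rfloor$. By (S.22) and Lemmas 6 and 9,
$$(p\mathcal R_*)^{1/2}\ge c_0n^{1/14}-O_\prec(n^{1/14-2\epsilon}),$$
so $\mathcal R_*\ge c_0n^{-6/7}$. For larger $k$, (S.26) gives $\mathcal R_*\ge c_0n^{-6/7-4\epsilon}$.

For every $M$ we have $\overline{EL}\asymp\mathcal R\ge\mathcal R_*$, which proves the lower bound. The upper bounds follow from Proposition 1 and from Theorem 3 with $k=\lceil n^{4/7}\rceil$ and $M=\lceil n^{3/7}\rceil$. □

## REFERENCES

ABADIR, K. M., DISTASO, W. and ŽIKEŠ, F. (2014). Design-free estimation of variance matrices. *J. Econometrics* **181** 165–180.

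BARTHE, F., CORDERO-ERAUSQUIN, D., LEDOUX, M. and MAUREY, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.* **2011** 2177–2216.

BARTZ, D. (2016). Cross-validation based nonlinear shrinkage. arXiv:1611.00798.

BIANE, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46** 705–718.

BUN, J., BOUCHAUD, J.-P. and POTTERS, M. (2017). Cleaning large correlation matrices: Tools from random matrix theory. *Phys. Rep.* **666** 1–109.

CARLEN, E. A., LIEB, E. H. and LOSS, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* **14** 487–520.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

HUANG, J. and LANDON, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. *Probab. Theory Related Fields* **175** 209–253.

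KNOWLES, A. and YIN, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169** 257–352.

LAM, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* **44** 928–953.

LAMRANI, L., BONGIORNO, C. and POTTERS, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

LAMRANI, L., COLLINS, B. and BOUCHAUD, J.-P. (2025). Holdout cross-validation for large non-Gaussian covariance matrix estimation using Weingarten calculus. arXiv:2509.13923.

LEDOIT, O. and PÉCHÉ, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

LEDOIT, O. and WOLF, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* **40** 1024–1060.

LIN, Z. and PAN, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

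MUIRHEAD, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

NUALART, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

SILVERSTEIN, J. W. and BAI, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

VON SOOSTEN, P. and WARZEL, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* **24**.
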